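# A short convergence proof for the proximal augmented Lagrangian method with indefinite proximal regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou (2017) proved the global convergence of a proximal augmented Lagrangian method with indefinite proximal regularization (PALM-IPR) for linearly constrained convex programming. We derive this theorem from a single difference-of-squares identity, without estimating any cross term. The proof applies whenever a KKT point exists, the relaxation factor $\gamma$ lies in $(0,2)$, and the proximal matrix $G$ satisfies $G+\frac{(2-\gamma)\beta}{4}A^\top A\succ0$. This is the known optimal parameter range, and it contains Zhou's. The same identity gives an ergodic $\mathcal O(1/t)$ rate and, for Zhou's parameters, Zhou's rate bound with its original constants.

**Keywords.** Proximal augmented Lagrangian method; indefinite proximal term; convex programming; global convergence.

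**AMS Subject Classification:** 90C25, 90C30

## 1 Introduction

This paper concerns the convex program

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal R^n\},\tag{1}$$

with data $A\in\mathcal R^{m\times n}$ and $b\in\mathcal R^m$. Two assumptions are in force throughout.

**Assumption 1.1.** The function $\theta:\mathcal R^n\to(-\infty,+\infty]$ is proper, convex and lower semi-continuous.

**Assumption 1.2.** Problem (1) has a KKT point (see Definition 2.1).

For $\beta>0$, the augmented Lagrangian method (ALM) [7, 9] alternates a multiplier update with the minimization in $x$ of

$$\mathcal L(x,\lambda)=\theta(x)-\lambda^\top(Ax-b)+\frac\beta2\|Ax-b\|^2 .$$

Proximal versions, which go back to [11], add a term $\frac12\|x-x^k\|_G^2$. Zhou [12] considered the possibly indefinite matrix $G=\alpha\tau I_n-\beta A^\top A$, where $\tau>\beta\|A^\top A\|$. The main theorem there, Theorem 3.1, gives convergence to a KKT point for each relaxation factor $\gamma\in(0,2)$, provided that $\alpha<1$ exceeds an explicit threshold. Its proof uses four lemmas, two consecutive optimality conditions, three ranges of $\gamma$ and a five-term Lyapunov function.

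Other proofs are known. He, Ma and Yuan [6] obtained the range $\alpha>(2+\gamma)/4$ and showed that it is optimal. They rewrite the method in prediction-correction form and then bound an indefinite remainder by telescoping terms. Bai and Rao [1] and Bai et al. [2] give further prediction-correction analyses of this method and related ones. Convergence also follows from the Lyapunov analysis of the Chambolle–Pock method in [3], with extrapolation parameter $1/\gamma$.

The shortest earlier argument we know, and the closest to ours, is that of Jiang [8, Proposition 4.2]. It is written for semidefinite programs and corresponds to $\gamma=1$. It views the iteration as a proximal point method with an indefinite preconditioner and passes to a modified metric, which goes back to [5]. It then completes a square to show that this metric is positive definite, and absorbs a cross term by Young's inequality.

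We show that no reformulation or cross-term estimate is needed, for any $\gamma\in(0,2)$. When the optimality condition is written in terms of the *sum and difference* of two consecutive primal errors, their coefficients are two matrices $P\succeq0$ and $Q\succ0$. One inner product then shows that the distance to every KKT point is nonincreasing, in a metric whose primal block is $P+Q$.

The contribution is this derivation. We claim no novelty for the parameter range or for the metric, which for $\gamma=1$ is that of [5, 8] after a change of the dual variable. The concluding Fejér argument is classical [4, Chapter 5].

## 2 Preliminaries

For a symmetric matrix $B$, definite or not, write $\|z\|_B^2=z^\top Bz$. Then

$$\langle y+z,B(y-z)\rangle=\|y\|_B^2-\|z\|_B^2.\tag{2}$$

**Definition 2.1.** A KKT point of (1) is a pair $w^*=(x^*,\lambda^*)$ with

$$A^\top\lambda^*\in\partial\theta(x^*),\qquad Ax^*=b.\tag{3}$$

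The set of KKT points is denoted by $\mathcal W^*$.

In [12], problem (1) is assumed solvable and $\mathcal W^*\neq\emptyset$ is taken as a consequence. For finite-valued $\theta$ this follows from the subdifferential sum rule [10, Theorem 23.8]. In any case, convergence to a KKT point requires that one exists, so Assumption 1.2 loses nothing.

Given $w^*\in\mathcal W^*$, define the convex function

$$\Delta(x)=\theta(x)-\theta(x^*)-\langle A^\top\lambda^*,x-x^*\rangle .$$

The subgradient inequalities at $x^*$ and at $x$ give

$$0\le\Delta(x)\le\langle\xi-A^\top\lambda^*,x-x^*\rangle\qquad\text{for all }\xi\in\partial\theta(x).\tag{4}$$

## 3 PALM-IPR and its global convergence

**Algorithm 1 (PALM-IPR).** Choose $\beta>0$, $\gamma\in(0,2)$, a symmetric matrix $G$ and $w^0=(x^0,\lambda^0)$. For $k=0,1,\dots$, compute $w^{k+1}=(x^{k+1},\lambda^{k+1})$ by

$$\begin{cases}x^{k+1}=\operatorname{argmin}_{x}\big\{\mathcal L(x,\lambda^k)+\frac12\|x-x^k\|_G^2\big\},\\[2pt] \lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b).\end{cases}\tag{5}$$

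The analysis uses the matrices

$$P=\frac{(2-\gamma)\beta}{4}A^\top A,\qquad Q=G+P,\qquad H=\begin{pmatrix}P+Q&0\\0&\frac1{\gamma\beta}I_m\end{pmatrix}.$$

**Assumption 3.1.** $Q\succ0$.

Since $P\succeq0$, this gives $H\succ0$. Also $G+\beta A^\top A\succeq Q\succ0$, so the subproblem in (5) has a unique solution. Its optimality condition is

$$\xi^{k+1}:=A^\top\big(\lambda^k-\beta(Ax^{k+1}-b)\big)-G(x^{k+1}-x^k)\in\partial\theta(x^{k+1}).\tag{6}$$

**Remark 3.1.** Assumption 3.1 covers all the parameters allowed in [12]. These are

$$G=\alpha\tau I_n-\beta A^\top A,\qquad\tau>\beta\|A^\top A\|,\qquad0<1-\alpha<\min\Big\{c,\frac{\varrho_3}{1+4c}\Big\},\tag{7}$$

where, with $\phi=(1+\sqrt5)/2$, the constants are as follows.

- If $\gamma<\phi$, then $c=1$ and $\varrho_3=\min\{\gamma,1+\gamma-\gamma^2\}$.
- If $\gamma\ge\phi$, then $0<c<\frac{2-\gamma}{(\gamma-1)^2}$ and $\varrho_3=c-\gamma(\gamma-1)ac$. Here $a=a_1+\frac{a_2-a_1}{10}$, with $a_1=\frac{(\gamma-1)c}{\gamma(2-\gamma)}<a_2=\frac1{\gamma(\gamma-1)}$.

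In both cases $4\varrho_3\le(2-\gamma)(1+4c)$. In the first, this holds because $1+\gamma-\gamma^2\le2-\gamma$. In the second, $a>a_1$ gives

$$(2-\gamma)(1+4c)-4\varrho_3>\frac{\big(2-\gamma-2(\gamma-1)c\big)^2}{2-\gamma}\ge0 .$$

Hence (7) implies $\alpha>(2+\gamma)/4$, and so $Q=\alpha\tau I_n-\frac{2+\gamma}4\beta A^\top A\succ0$.

The convergence proof rests on the following identity.

**Lemma 3.1.** Let $u,u^+\in\mathcal R^n$ and $v\in\mathcal R^m$, and put

$$v^+=v-\gamma\beta Au^+,\qquad\eta=A^\top(v-\beta Au^+)-G(u^+-u).\tag{8}$$

Then

$$\|(u,v)\|_H^2-\|(u^+,v^+)\|_H^2=2\langle\eta,u^+\rangle+\|u^++u\|_P^2+\|u^+-u\|_Q^2.\tag{9}$$

**Proof.** Let $s=u^++u$ and $d=u^+-u$, so that $2u^+=s+d$. Since $v=\frac12(v+v^+)+\frac{\gamma\beta}2Au^+$, we have

$$\eta=\tfrac12A^\top(v+v^+)-2Pu^+-Gd=\tfrac12A^\top(v+v^+)-Ps-Qd .$$

Take the inner product with $2u^+=s+d$ and use $Au^+=(v-v^+)/(\gamma\beta)$:

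$$2\langle\eta,u^+\rangle=\frac1{\gamma\beta}\langle v+v^+,v-v^+\rangle-\langle s,(P+Q)d\rangle-\|s\|_P^2-\|d\|_Q^2 .$$

By (2), this is (9). ∎

**Theorem 3.1.** Under Assumptions 1.1, 1.2 and 3.1, the sequence $\{w^k\}$ generated by PALM-IPR is bounded and converges to a KKT point. In particular, this holds for the parameters (7).

**Proof.** Let $w^*\in\mathcal W^*$. By (3), (5) and (6), the relations (8) hold for

$$(u,v)=w^k-w^*,\qquad(u^+,v^+)=w^{k+1}-w^*,\qquad\eta=\xi^{k+1}-A^\top\lambda^*.$$

So (9) and (4) give

$$\|w^k-w^*\|_H^2-\|w^{k+1}-w^*\|_H^2\ge2\Delta(x^{k+1})+\|x^{k+1}+x^k-2x^*\|_P^2+\|x^{k+1}-x^k\|_Q^2.\tag{10}$$

The three terms on the right are nonnegative. Thus $\|w^k-w^*\|_H$ is nonincreasing, $\{w^k\}$ is bounded, and each of the three terms tends to zero. As $Q\succ0$ and $\gamma<2$, we obtain $x^{k+1}-x^k\to0$ and $A(x^{k+1}+x^k)\to2b$. Hence $Ax^k\to b$.

Choose a subsequence $w^{k_i}\to w^\infty=(x^\infty,\lambda^\infty)$. Then $Ax^\infty=b$ and $x^{k_i+1}\to x^\infty$, while $\xi^{k_i+1}\to A^\top\lambda^\infty$ by (6). The graph of $\partial\theta$ is closed because $\theta$ is lower semi-continuous, so $w^\infty\in\mathcal W^*$. We may therefore take $w^*=w^\infty$ in (10). The sequence $\|w^k-w^\infty\|_H$ is then nonincreasing and has a subsequence tending to zero, so $w^k\to w^\infty$. ∎

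## 4 Convergence rate

Fix $w^*\in\mathcal W^*$ and, for an integer $t\ge1$, let $x_t=\frac1t\sum_{k=1}^tx^{k+1}$.

**Theorem 4.1.** Under Assumptions 1.1, 1.2 and 3.1, with $C=\|w^1-w^*\|_H^2$,

$$\Delta(x_t)\le\frac{C}{2t},\qquad\|Ax_t-b\|^2\le\frac{4C}{\gamma\beta t^2}.$$

**Proof.** For the first bound, sum (10) over $k=1,\dots,t$ and use the convexity of $\Delta$. For the second, (5) gives $Ax_t-b=(\lambda^1-\lambda^{t+1})/(\gamma\beta t)$, and (10) gives $\|\lambda^k-\lambda^*\|^2\le\gamma\beta C$ for all $k\ge1$. ∎

Thus $\Delta(x_t)+\rho\|Ax_t-b\|^2=\mathcal O(1/t)$ for every $\rho>0$, which is the rate asserted in [12, Theorem 4.1]. The rest of this section serves only to recover the particular constants stated there. They are defined piecewise, so this verification has cases.

Assume (7), and set

$$\delta=1-\alpha,\quad\bar G=\tau I_n-\beta A^\top A,\quad M=G+c\beta A^\top A,\quad\varrho_1=\frac p{2\beta\gamma^2},\quad\varrho_2=\frac q{2\beta\gamma^2},$$

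where

$$(p,q)=\begin{cases}(1-\gamma,\ \gamma),&0<\gamma\le1,\\ (1-\gamma^{-1},\ 1+\gamma-\gamma^2),&1<\gamma<\phi,\\ \big(\frac{(\gamma-1)c}{a\gamma},\ 2-\gamma-\frac{(\gamma-1)c}{a\gamma}\big),&\phi\le\gamma<2.\end{cases}$$

In each case $0<q\le2-\gamma$. In the last, positivity follows from $a>a_1$.

**Theorem 4.2.** Under Assumptions 1.1 and 1.2 and the parameter choice (7),

$$\Delta(x_t)+\varrho_2\gamma^2\beta^2\|Ax_t-b\|^2\le\frac Dt,$$

where

$$\begin{aligned}D={}&\frac1{2\beta\gamma}\|\lambda^1-\lambda^*\|^2+\varrho_1\|\lambda^1-\lambda^0\|^2+\frac12\|x^1-x^*\|_M^2\\&+\frac{\alpha c}2\|x^1-x^0\|_{\bar G}^2+\frac{\delta\beta c}2\|A(x^1-x^0)\|^2 .\end{aligned}$$

**Proof.** Put $r^k=\sqrt\beta\,(Ax^k-b)$ and $\sigma=2-\gamma-4\delta$. By Remark 3.1, $\sigma>0$. Define

$$E_k=\|x^k-x^*\|_G^2+\frac1{\gamma\beta}\|\lambda^k-\lambda^*\|^2,\qquad N_k=\alpha\|x^k-x^{k-1}\|_{\bar G}^2+\delta\|r^k-r^{k-1}\|^2\ge0,$$

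$$S=\sum_{k=1}^t\Delta(x^{k+1}),\qquad X=\sum_{k=1}^t\|r^{k+1}\|^2,\qquad Y=\sum_{k=1}^t\|r^{k+1}-r^k\|^2 .$$

By (5), $2D=E_1+cN_1+(c+p)\|r^1\|^2$. By convexity, it therefore suffices to prove

$$2S+qX\le E_1+cN_1+(c+p)\|r^1\|^2.\tag{11}$$

With $Q=G+P$ and the parallelogram law, (10) becomes

$$E_k-E_{k+1}\ge2\Delta(x^{k+1})+(2-\gamma)\|r^{k+1}\|^2+\|x^{k+1}-x^k\|_G^2 .$$

Since $G=\alpha\bar G-\delta\beta A^\top A\succeq-\delta\beta A^\top A$, summation yields

$$2S+(2-\gamma)X-\delta Y-\delta\|r^{t+1}\|^2\le E_1.\tag{12}$$

Next, as in [12], we compare two consecutive steps. For $k\ge1$, the relations (8) also hold for

$$(u,v)=w^k-w^{k-1},\qquad(u^+,v^+)=w^{k+1}-w^k,\qquad\eta=\xi^{k+1}-\xi^k.$$

Here $\langle\eta,u^+\rangle\ge0$ by the monotonicity of $\partial\theta$. Since $P,Q\succeq\frac{\sigma\beta}4A^\top A$, the right side of (9) is at least $\frac\sigma2\big(\|r^k-r^{k-1}\|^2+\|r^{k+1}-r^k\|^2\big)$. On the left side,

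$$\|w^k-w^{k-1}\|_H^2=N_k+\gamma\|r^k\|^2+\frac\sigma2\|r^k-r^{k-1}\|^2 .$$

So $N_k+\gamma\|r^k\|^2$ decreases by at least $\sigma\|r^{k+1}-r^k\|^2$ from $k$ to $k+1$, and

$$\sigma Y+\gamma\|r^{t+1}\|^2\le N_1+\gamma\|r^1\|^2 .$$

Adding $\mu\ge0$ times this inequality to (12) gives

$$2S+(2-\gamma)X+(\mu\sigma-\delta)Y+(\mu\gamma-\delta)\|r^{t+1}\|^2\le E_1+\mu N_1+\mu\gamma\|r^1\|^2.\tag{13}$$

(i) If $\gamma\le1$, take $\mu=1$. By (7), $5\delta<\gamma\le2-\gamma=1+p$. Hence $\sigma>\delta$ and $\gamma>\delta$, and (13) implies (11).

(ii) If $1<\gamma<\phi$, take $\mu=1-p^2\in(0,1)$, so that $\mu\gamma=1+p>\delta$. Since $\sigma<1$ and $0<p<\gamma-1$, we have $\mu\sigma\ge\sigma-(\gamma-1)^2=\varrho_3-4\delta>\delta$. Again (13) implies (11).

(iii) If $\gamma\ge\phi$, take $\mu=c$ and put $h=(\gamma-1)c$. Then $\varrho_3=c-h^2/p$, so (7) gives $c\sigma-\delta>h^2/p-h$. Summing

$$0\le\frac1p\big\|pr^k+h(r^{k+1}-r^k)\big\|^2=(p-h)\|r^k\|^2+h\|r^{k+1}\|^2+\Big(\frac{h^2}p-h\Big)\|r^{k+1}-r^k\|^2$$

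over $k=1,\dots,t$ shows that

$$pX+(c\sigma-\delta)Y\ge(p-h)\big(\|r^{t+1}\|^2-\|r^1\|^2\big).$$

Insert this in (13), using $2-\gamma=p+q$ and $c\gamma-h=c$. The result is (11) with the extra term $(c+p-\delta)\|r^{t+1}\|^2$ on the left. That term is nonnegative because $\delta<c$. ∎

## 5 Conclusions

For a convex problem (1) with a KKT point, the global convergence of PALM-IPR follows from the identity (9). The conditions $\gamma<2$ and $G+\frac{(2-\gamma)\beta}4A^\top A\succ0$ make its two quadratic terms nonnegative and its metric positive definite, so the indefiniteness of $G$ needs no separate treatment. This proves the main theorem of [12] on the whole range found in [6]. The same identity also yields the rate theorem of [12], with its original hypotheses and constants.
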